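# The Exact Benefit of Lookahead in Real-Time Dynamic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Real-Time Dynamic Programming (RTDP) keeps a table of optimistic values, applies Bellman backups near its trajectory, and acts greedily. Efroni, Ghavamzadeh and Mannor showed that a lookahead of $h$ steps lowers its regret bound from $O(SH^2)$ to $O(SH^2/h)$, in time-independent MDPs with $S$ states and horizon $H$. We determine how far this bound can be improved by planners of this type. For $S\ge H^2$ and $H\ge 80h$, the best worst-case regret is

$$\Theta\!\left(\frac{SH^2\ln(2h)}{h^2}\right).$$

The lower bound comes from a single MDP that defeats every schedule of backups within distance $h$ of the trajectory, even one with unlimited computation that is designed for that MDP. It is attained by a new variant of RTDP that updates all time indices together and replans at a random distance. Thus the benefit of lookahead is quadratic up to a logarithmic factor, and this factor cannot be removed.

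## 1 Introduction

RTDP [1] solves a Markov Decision Process (MDP) while acting in it, and consults the model only around the states it visits. In finite-horizon MDPs its regret is $O(SH^2)$, whatever the number of episodes [5]. Efroni, Ghavamzadeh and Mannor [4] introduced $h$-RTDP, which looks $h$ steps ahead, and proved a bound of $O(SH(H-h)/h)$. Their gain comes from storing values only at every $h$-th time step. To our knowledge, no better bound for RTDP with lookahead, and no matching lower bound, has been published.

There is apparent room for improvement, since $h$-RTDP examines a whole region and records one number. In deterministic real-time search it is common to update the entire lookahead region [6, 7]. That literature contains upper bounds for search with lookahead [2] and lower bounds on state revisits [12], but these do not determine the regret in stochastic finite-horizon problems. Work in which an agent observes future random outcomes, such as [10], concerns a different notion of lookahead.

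In this paper we ask what the best use of an $h$-step lookahead can achieve. In Section 3 we define *$h$-local planners*, which may perform any backups near the current trajectory and must act greedily. The class contains RTDP, $h$-RTDP, and their variants with backward or region-wide updates. In Section 4 we give an $h$-local planner with regret $O(SH^2\ln(2h)/h^2)$, which improves the bound of [4] by a factor of order $h/\ln(2h)$. In Section 5 we prove our main result, a matching lower bound for the whole class. For $h=1$, it shows that no schedule of backups along the trajectory improves the order of RTDP's regret.

The upper bound builds on the potential argument of [4, 5]. It also uses the fact that lowering a Lipschitz function at one point lowers it nearby. This fact was applied in the state variable in [3] and, with a volume potential, by Leclère [8]; we apply it in the time variable. Our random replanning distance is related to the averaging over replanning times in [9].

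## 2 Preliminaries

**Finite-Horizon MDPs.** We use the setting of [4]. An MDP has $S$ states, $A$ actions, horizon $H$, rewards $r(s,a)\in[0,1]$ and transitions $p(\cdot|s,a)$. Neither $r$ nor $p$ depends on time. We index values by the number $n$ of *remaining* steps, so that $V_0^*=0$ and

$$V_n^*(s)=TV^*_{n-1}(s):=\max_a Q_n^*(s,a),\qquad Q_n^*(s,a)=r(s,a)+p(\cdot|s,a)V^*_{n-1}.$$

The distance $d(x,y)$ is the least number of steps in which $y$ can be reached from $x$ with positive probability. An $h$-step lookahead from $s$ reads the model at states $x$ with $d(s,x)<h$.

**Regret and Uniform-PAC.** Episode $k$ starts at an arbitrary state $s_1^k$. The $\sigma$-field $\mathcal F_{k-1}$ contains the first $k-1$ episodes and $s_1^k$. Let $\Delta_k$ be $V_H^*(s_1^k)$ minus the expected return of episode $k$ given $\mathcal F_{k-1}$. Then $\mathrm{Regret}(K)=\sum_{k\le K}\Delta_k$, and $N_\epsilon$ is the number of episodes with $\Delta_k\ge\epsilon$. Our high-probability bounds use the following result.

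**Theorem 1 (Decreasing Bounded Processes [5, Theorem 3]).** *Let $(X_k)$ be adapted to $(\mathcal F_k)$, non-negative and non-increasing, with $X_0$ equal to a constant $C>0$. With probability at least $1-\delta$, for all $K$,*

$$\sum_{k\le K}\big(X_{k-1}-\mathbb E[X_k\mid\mathcal F_{k-1}]\big)\le 9C\ln(3/\delta).$$

## 3 Local Real-Time Planners

A *table* holds a value $\bar V_n(x)$ for each state $x$ and each $0\le n\le H$. As in [4], it is initialized to $\bar V_n(x)=n$. A *backup* at $(x,n)$, for $n\ge1$, sets $\bar V_n(x)\leftarrow T\bar V_{n-1}(x)$. We write $\bar Q_n(s,a)=r(s,a)+p(\cdot|s,a)\bar V_{n-1}$.

**Definition ($h$-Local Planner).** A planner is $h$-local if it changes its table only by backups and obeys two rules.

1. *Locality.* It backs up $(x,n)$ only if $d(s,x)<h$ or $d(x,s)<h$ for some state $s$ visited so far in the current episode.
2. *Greedy actions.* At a state $s$ with $n$ steps remaining, its action maximizes $\bar Q_n(s,\cdot)$ for the table as it stood at some moment of the current episode.

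The number and order of the backups and the breaking of ties are unrestricted. They may be random, and may depend on the entire history and the entire MDP.

RTDP is $1$-local. To see that $h$-RTDP is $h$-local, let it write the intermediate values of each lookahead into the entries it otherwise leaves unused. These entries are recomputed before each use, so its behavior is unchanged. The definition also permits backward passes over the trajectory, and propagation to predecessors [11] at distance less than $h$.

**Lemma 2.** *Every table obtained from the initial one by backups satisfies (i) $\bar V_n\ge T\bar V_{n-1}$ and (ii) $V_n^*\le\bar V_n\le n$. Moreover, (iii) no backup increases an entry.*

## 4 RTDP with Local Sweeps

Let $h\ge4$, $m=\lfloor h/4\rfloor$ and $R=H/m$. The routine $\mathrm{Sweep}(z)$ goes through $n=1,\dots,H$ in order, and backs up $(x,n)$ for every $x$ with $d(z,x)<4m$.

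> **Algorithm 1: RTDP with Local Sweeps ($h$-RTDP-LS), one episode**
>
> 1. Set $z$ to the initial state and run $\mathrm{Sweep}(z)$.
> 2. Until the episode ends, repeat the following *round*:
>    - Save the current table as $U$, then run $\mathrm{Sweep}(z)$.
>    - Draw $J$ uniformly from $\{m+1,\dots,2m\}$.
>    - Act greedily with respect to $U$ until the current state $s$ has $d(z,s)=J$, or the episode ends.
>    - Set $z\leftarrow s$.

The algorithm is $h$-local. It acts on the table saved *before* the sweep, and it draws $J$ *after* the sweep. It therefore switches tables at a distance that is independent of where the sweep lowered the values.

We measure progress by the potential

$$\Phi(V)=\sum_x\Phi_x(V),\qquad \Phi_x(V)=\sum_{n=1}^H\ln\Big(1+\frac{V_n(x)-V_n^*(x)}{R}\Big).$$

The analysis rests on two lemmas, proved in Appendix A.

**Lemma 3 (Effect of a Sweep).** *Let $U$ and $U'$ be the tables of $h$-RTDP-LS before and after a sweep. For any $(x,n)$, let $D=U_n(x)-U'_n(x)$ and $g=U_n(x)-V^*_n(x)$. Then*

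$$D\le \frac{g}{2R}+8R\big(\Phi_x(U)-\Phi_x(U')\big).$$

**Lemma 4 (Episode Regret and Potential).** *Let $X_k$ be the potential after $k$ episodes of $h$-RTDP-LS. Then*

$$\Delta_k\le \frac{16H}{m^2}\big(X_{k-1}-\mathbb E[X_k\mid\mathcal F_{k-1}]\big).$$

One factor $1/m$ arises because an episode has at most $H/m$ switches of table. The other arises because the decrease at a switch is one of $m$ equally likely decreases, which occur at distinct states and all count towards the potential.

**Theorem 5 (Performance of $h$-RTDP-LS).** *Let $h\ge 4$ and $C_h=16SH^2\ln(1+m)/m^2$.*

1. *For all $K$, $\mathbb E[\mathrm{Regret}(K)]\le C_h$.*
2. *With probability at least $1-\delta$, $\mathrm{Regret}(K)\le 9C_h\ln(3/\delta)$ for all $K$, and $N_\epsilon\le 9C_h\ln(3/\delta)/\epsilon$ for all $\epsilon>0$.*

*Proof.* By Lemma 2, $X_k$ is non-negative and non-increasing, and $X_0\le SH\ln(1+H/R)=SH\ln(1+m)$. Sum Lemma 4 over $k$. Taking expectations gives the first claim. Theorem 1 and $\epsilon N_\epsilon\le\sum_k\Delta_k$ give the second. ∎

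**Remark 1 (Computational Cost).** Let $\mathcal N$ bound the number of successors of a state, and let $B_h$ bound the number of states at distance less than $h$ from a state. An episode has at most $R+2$ sweeps and costs $O(H^2\mathcal NAB_h/h)$ operations. This is at most $O(H/h)$ times the bound given for $h$-RTDP in [4], and it has no direct dependence on $S$. The table has $SH$ entries, as in RTDP.

## 5 A Lower Bound for Local Planners

A hard instance must resist planners that update all time indices at once. Ours sends the planner through the same corridors in many *phases*, each at a different time offset. Certain *decoy* actions look good only near the offset of their own phase. Until that phase arrives, they keep the values at its offset too high, however many backups are made. The offsets and heights are chosen so that a greedy planner never tries a decoy early.

### 5.1 The Construction

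Assume $H\ge80h$ and $S\ge H^2$. Set

$$M=\Big\lfloor \frac{H}{80h}\Big\rfloor,\qquad L=4hM,\qquad w=\Big\lfloor\frac{S}{2L}\Big\rfloor,\qquad c=\lceil H/2\rceil .$$

The phases are $q\in\mathcal Q=\{M^2,\dots,2hM^2-1\}$. With $\{\cdot\}$ denoting the fractional part, define

$$\theta_q=\big\lfloor 8L\{q\sqrt2\}\big\rfloor,\qquad \lambda_{i,q}=\frac{Li^2}{q}-\frac qL,\qquad \mu_q=\frac{LM^2}{2q},$$

$$n_{i,q}=H-1-\theta_q-2h(M+1-i)\qquad(0\le i\le M+1).$$

The MDP has the following parts. **Every reward not specified is $1/4$.**

- **Clock.** There are states $y_0,\dots,y_{H-1}$. For $j\ge1$, $y_j$ moves to $y_{j-1}$ with reward $1$. The state $y_0$ is absorbing with reward $0$. Hence $V_n^*(y_j)=\min(n,j)$.
- **Baits.** For each $q$ there is a path $b_{q,1}\to\dots\to b_{q,h}$ with reward $1$ per step. Its last state is absorbing with reward $0$.
- **Corridors.** There are hubs $u_0,\dots,u_{M+1}$. For $1\le i\le M+1$, *layer $i$* consists of $w$ corridors from $u_i$ to $u_{i-1}$, each entered by its own action. A corridor is a path of $2h$ steps through $2h-1$ private states. The middle one is its *gate*.
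- **Exits.** An *exit of level $v$* is an action leading to $y_{H-1}$ with probability $1/4$, to $y_c$ with probability $(H+v)/(8c)$, and otherwise to $y_0$. The only action at $u_0$ is an exit of level $0$.
- **Decoys.** Whenever $1\le i\le M$ and $\lambda_{i,q}>0$, the hub $u_i$ has a further action, *decoy $(i,q)$*. It leads to $b_{q,1}$ with probability $1/8$, to $y_{n_{i,q}-1}$ with probability $1/4$, to $y_c$ with probability $(H+1-n_{i,q}+\lambda_{i,q})/(8c)$, and otherwise to $y_0$.
- **Initial states.** There is a delay path $e_{8L-1}\to\dots\to e_1\to e_0=u_{M+1}$. For each $q$, a state $\sigma_q$ has two actions: *enter*, which leads to $e_{\theta_q}$, and an exit of level $\mu_q$.
- **Test state.** A state $\tau$ has two actions. *Pass* has reward $0$ and leads to $y_{H-1}$. *Fail* has reward $\big(\binom H2-\frac1{32}\big)/H^2$. It leads to each of $y_0,\dots,y_{H-2}$ with probability $H^{-2}$, and otherwise to $y_{H-1}$.

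An episode that starts at $\sigma_q$ and reaches $u_i$ has exactly $n_{i,q}$ steps remaining there.

Let $\Gamma=SM^2\ln(2h)/64$. The first $\lceil32H^2\Gamma\rceil$ episodes start at $\tau$. The phases follow in increasing order, and phase $q$ consists of $w$ episodes starting at $\sigma_q$.

### 5.2 Regret on the Construction

The first lemma says that a later decoy is unattractive at the offset of the current phase. The second forces the planner to learn the clock, which it might otherwise leave unlearned in order to justify trying the decoys early. The third describes the phases. Proofs are in Appendix B.

**Lemma 6 (Separation of Phases).** *For $q<q'$ and $i\ge1$,*

$$\lambda_{i,q'}-|\theta_q-\theta_{q'}|\le\lambda_{i-1,q}-1.$$

**Lemma 7 (Test of the Clock).** *We have $V_H^*(\tau)-Q_H^*(\tau,\mathrm{fail})=1/(32H^2)$. Once an $h$-local planner has chosen pass, its table satisfies $\bar V_n(y_j)\le V_n^*(y_j)+1/32$ for all $j$ and all $n\le H-1$.*

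**Lemma 8 (Forced Mistakes).** *We have $V_H^*(\sigma_q)-Q_H^*(\sigma_q,\mathrm{enter})=\mu_q/8$. An $h$-local planner that has chosen pass chooses enter in every episode of every phase.*

**Theorem 9 (Lower Bound for $h$-Local Planners).** *Let $h\ge1$, $H\ge80h$ and $S\ge H^2$. There are a time-independent MDP with $S$ states and at most $S$ actions, and a fixed finite sequence of $K$ initial states, on which every $h$-local planner has*

$$\mathbb E[\mathrm{Regret}(K)]\ \ge\ \frac{S}{64}\Big\lfloor\frac{H}{80h}\Big\rfloor^2\ln(2h).$$

*Proof.* The expected regret is at least $\mathbb E[Z]$, where $Z=\sum_k\big(V_H^*(s_1^k)-Q_H^*(s_1^k,a_1^k)\big)$ and $a_1^k$ is the first action of episode $k$. If the planner never chooses pass, then $Z\ge\Gamma$ by Lemma 7. Otherwise Lemma 8 and $wL\ge S/4$ give

$$Z\ge\sum_{q\in\mathcal Q}\frac{w\mu_q}{8}=\frac{wLM^2}{16}\sum_{q=M^2}^{2hM^2-1}\frac1q\ \ge\ \frac{SM^2}{64}\ln(2h)=\Gamma.\qquad∎$$

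For $h\le3$, RTDP is $h$-local and has expected regret at most $SH^2$ [5]. Together with Theorems 5 and 9, this gives the exact order.

**Corollary 10.** *For $H\ge80h$ and $S\ge H^2$, the least worst-case expected regret of an $h$-local planner is $\Theta(SH^2\ln(2h)/h^2)$, with absolute constants.*

**Remark 2 (Caching Part of the Model).** Suppose the planner may also keep a cache of at most $S/H$ states and back them up at any time. A state may enter the cache whenever the locality rule permits a backup there. Then a gate can change during a phase only if it was cached when the phase began or its corridor is entered. The same proof, with phases of $w-\lfloor S/H\rfloor\ge4w/5$ episodes, gives the lower bound $4\Gamma/5$.

## 6 Discussion and Conclusions

**$h$-RTDP vs. the Best Local Planner.** Two further facts are proved in Appendix C. The first shows that the analysis in [4] is tight for its own algorithm, so the improvement requires a different one. The second shows that stochastic transitions are necessary for Theorem 9.

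**Proposition 11.** *If $h$ divides $H$, $H\ge4h$ and $S\ge3$, there is a deterministic two-action MDP on which $h$-RTDP can incur regret at least $\lfloor (S-1)/2\rfloor H^2/(8h)$.*

**Proposition 12.** *In every deterministic MDP, $h$-RTDP-LS has expected regret at most $SH/m$.*

| Planner | Upper bound | Lower bound |
|---|---|---|
| RTDP | $O(SH^2)$ [5] | $\Omega(SH^2)$ (Theorem 9) |
| $h$-RTDP | $O(SH^2/h)$ [4] | $\Omega(SH^2/h)$ (Proposition 11) |
| Best $h$-local planner | $O(SH^2\ln(2h)/h^2)$ (Theorem 5) | $\Omega(SH^2\ln(2h)/h^2)$ (Theorem 9) |

*Table 1: Worst-case expected regret in time-independent MDPs, for $S\ge H^2$ and $H\ge80h$.*

**Conclusions.** Among greedy planners with local backups, the bound of [4] can be improved by a factor of order $h/\ln(2h)$, and by no more. Theorem 9 is a statement about this class. It does not cover planners that store and re-solve the whole model, or that take non-greedy exploratory actions. The construction also uses many actions and varying initial states, both of which the upper bounds allow. We leave open the exact rate with a constant number of actions or a single initial state.

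## 7 Broader Impact

This work is theoretical. It may help designers of real-time planners judge when additional local computation can reduce the cost of acting.

## Appendix A: RTDP with Local Sweeps

**Proof of Lemma 2.** This is the standard argument. Property (i) holds initially because $r\le1$. If it holds before a backup at $(x,n)$, then the backup does not increase that entry. It makes (i) an equality at $(x,n)$, and can only lower the right-hand side of (i) elsewhere. This proves (i), (iii) and $\bar V_n\le n$. Finally, (i) and the monotonicity of $T$ give $\bar V_n\ge V^*_n$ by induction on $n$. ∎

**Proof of Lemma 3.** Call a table *regular* if $0\le V_n(x)-V_{n-1}(x)\le1$ for all $x$ and $n\ge1$. The initial table is regular. We show by induction on $n$ that a sweep preserves regularity. States that are not swept are unchanged. At a swept state, the increment is $\max_ar(x,a)$ for $n=1$, and $TU'_{n-1}(x)-TU'_{n-2}(x)$ for $n\ge2$. The latter lies in $[0,1]$, because $T$ is monotone and commutes with adding constants. The same induction shows that $V^*$ is regular.

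Consequently $U_n(x)-U'_n(x)$ and $U_n(x)-V_n^*(x)$ are $1$-Lipschitz in $n$. By Lemma 2, $0\le D\le g\le n$.

Take an integer $0\le i<D$, so that $n-i\ge1$. At $(x,n-i)$ the sweep lowers the value by at least $D-i$. The gap to $V^*$ there, before the sweep, is at most $g+i\le2g$. Using $\ln\frac{a}{a-b}\ge\frac ba$ and the fact that no term of $\Phi_x$ increases,

$$\Phi_x(U)-\Phi_x(U')\ \ge\sum_{0\le i<D}\frac{D-i}{R+2g}\ \ge\ \frac{D(D+1)}{2(R+2g)}.$$

For the last step, the sum of the numerators exceeds $D(D+1)/2$ by $(f-f^2)/2\ge0$, where $f=\{D\}$.

If $D\le g/(2R)$, the lemma is immediate. Otherwise $R+2g\le4R(D+1)$, and the display is at least $D/(8R)$. ∎

**Proof of Lemma 4.** Fix an episode $k$. All expectations are conditional on $\mathcal F_{k-1}$. Round $j$ starts at $z_j$ with $n_j$ steps remaining, saves the table $U^j$, and produces $U^{j+1}$ by its sweep. After the episode ends, append empty rounds that change nothing. Let $\mathcal G_j$ be the history just before $J$ is drawn in round $j$. Define

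$$D_j=(U^j-U^{j+1})_{n_{j+1}}(z_{j+1}),\qquad g_j=(U^j-V^*)_{n_{j+1}}(z_{j+1}),\qquad G=\mathbb E\sum_jD_j.$$

Both $D_j$ and $g_j$ are non-negative, and they vanish when $n_{j+1}=0$. The distance from $z_j$ grows by at most one per step, so a round with $n_{j+1}>0$ lasts more than $m$ steps. Hence $D_j=g_j=0$ for $j>R$.

*Step 1: $\Delta_k\le G$.* After $\mathrm{Sweep}(z)$, the equation $\bar V_n(x)=T\bar V_{n-1}(x)$ holds for all $n\ge1$ and all $x$ with $d(z,x)<4m$. For $j\ge2$ we have $d(z_{j-1},z_j)\le2m$, so $U^j$ satisfies this equation wherever $d(z_j,x)<2m$. For $j=1$ the same follows from the initial sweep.

Every action of round $j$ is taken at such a state and is greedy for $U^j$. During the round, the accumulated reward plus the current $U^j$-value is therefore a martingale. Let $Y_j$ be the reward collected from round $j$ onwards. Optional stopping in each round, followed by summation, gives

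$$U^j_{n_j}(z_j)-\mathbb E[Y_j\mid\mathcal G_j]=\mathbb E\Big[\sum_{i\ge j}D_i\ \Big|\ \mathcal G_j\Big].\tag{1}$$

Taking $j=1$ and using $U^1\ge V^*$ yields $\Delta_k\le G$.

*Step 2: $\mathbb E g_j\le G$.* We have $\mathbb E[Y_{j+1}\mid\mathcal G_{j+1}]\le V^*_{n_{j+1}}(z_{j+1})$. Applying (1) to round $j+1$,

$$g_j=D_j+(U^{j+1}-V^*)_{n_{j+1}}(z_{j+1})\le D_j+\mathbb E\Big[\sum_{i>j}D_i\ \Big|\ \mathcal G_{j+1}\Big].$$

Taking expectations proves the claim.

*Step 3: averaging over the distance.* Let

$$P_j(\rho)=\sum_{x:\,d(z_j,x)=\rho}\big(\Phi_x(U^j)-\Phi_x(U^{j+1})\big).$$

These quantities are non-negative and $\mathcal G_j$-measurable. Let $J_j$ be the distance drawn in round $j$. If $n_{j+1}>0$, then $d(z_j,z_{j+1})=J_j$, and Lemma 3 gives

$$D_j\le \frac{g_j}{2R}+8R\,P_j(J_j).$$

The inequality also holds when $n_{j+1}=0$. The $m$ possible values of $J_j$ correspond to disjoint sets of states, so

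$$\mathbb E[P_j(J_j)\mid\mathcal G_j]\le\frac{\Phi(U^j)-\Phi(U^{j+1})}{m}.$$

Summing over $j\le R$ and using Step 2,

$$G\le \frac G2+\frac{8R}{m}\,\mathbb E[X_{k-1}-X_k].$$

Rearranging, substituting $R=H/m$ and using Step 1 completes the proof. ∎

## Appendix B: A Lower Bound for Local Planners

**The MDP is well defined.** We have $2h(M+1)\le L\le H/20$ and $0\le\theta_q\le8L-1$. Therefore

$$c<11H/20\le H-9L\le n_{i,q}\le H-1.$$

Also $0<\mu_q\le L$, and $\lambda_{i,q}\le L$ for $i\le M$. Thus the probability assigned to $y_c$ in each exit or decoy lies in $[0,1/2]$, and all transition probabilities are valid. Probabilities are added if two destinations coincide.

The corridors have at most $2h(M+1)w\le Lw\le S/2$ private states. The baits and the states $\sigma_q$ number $(h+1)|\mathcal Q|\le L^2/4$. Hence the states outside the corridors number at most

$$H+M+2+8L+L^2/4\le H^2/2\le S/2.$$

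No state has more than $S$ actions. We add isolated states to reach exactly $S$ states, and duplicate actions so that all states have equally many.

**Proof of Lemma 6.** Let $k=q'-q$, and let $j$ be the integer nearest to $k\sqrt2$. Since $2k^2\ne j^2$, we have the classical estimate

$$|k\sqrt2-j|=\frac{|2k^2-j^2|}{k\sqrt2+j}\ge\frac1{4k}.$$

It follows that $|\{q'\sqrt2\}-\{q\sqrt2\}|\ge1/(4k)$, and so $|\theta_q-\theta_{q'}|\ge2L/k-1$.

By the Cauchy–Schwarz inequality, $\frac{i^2}{q+k}\le\frac{(i-1)^2}{q}+\frac1k$. Using also $L/k+k/L\ge2$,

$$\lambda_{i,q'}-\lambda_{i-1,q}\le\frac Lk-\frac kL\le\frac{2L}k-2\le|\theta_q-\theta_{q'}|-1.\qquad∎$$

**Proof of Lemma 7.** Write $g_n(x)=\bar V_n(x)-V_n^*(x)\ge0$. By Lemma 2(ii), $g_n(y_j)=0$ whenever $j\ge n$. In particular, pass has value $H-1$ both in truth and in the table.

Since $\sum_{j=0}^{H-2}(H-1-j)=\binom H2$, fail has true value $H-1-1/(32H^2)$. Its table value is larger by $H^{-2}\sum_{j\le H-2}g_{H-1}(y_j)$. Thus pass is greedy only for a table in which $g_{H-1}(y_j)\le1/32$ for all $j$.

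For $j<n\le H-1$, applying Lemma 2(i) along the clock gives $g_n(y_j)\le g_{H-1}(y_{j+H-1-n})\le1/32$. By Lemma 2(iii), these bounds persist. ∎

**Proof of Lemma 8.** Define the *excess* of a state or action value $V$, with $n$ steps remaining, as

$$8V-2n-H.$$

Prepending a deterministic step with reward $1/4$ leaves the excess unchanged. Throughout, exits and decoys are evaluated with $c<n\le H$ steps remaining.

*Step 1: exits and decoys.* An exit of level $v$ has true value $\frac14+\frac{n-1}4+\frac{H+v}8$, so its true excess is $v$.

Now evaluate decoy $(i,q)$ with the true values on the clock and the value $n-1$ at $b_{q,1}$. Eight times the result is

$$2+(n-1)+2\min(n-1,\,n_{i,q}-1)+H+1-n_{i,q}+\lambda_{i,q}.$$

Its excess is therefore

$$\lambda_{i,q}-|n-n_{i,q}|.\tag{2}$$

This has three consequences.

- **(a)** The true value of $b_{q,1}$ is $h-1$. So the true excess of a decoy is at most $L-(n-h)\le0$.
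- **(b)** After pass has been chosen, the table excess of a decoy is at most (2) plus $1/4$, and that of an exit is at most its level plus $1/4$. This follows from Lemmas 2(ii) and 7.
- **(c)** As long as no decoy of phase $q$ has been chosen, the table excess of decoy $(i,q)$ is at least (2).

To prove (c), note that no state of bait $q$ has then been visited. Every state outside that bait is at distance at least $h$ to $b_{q,h}$, and is unreachable from it. So $b_{q,h}$ has never been backed up. Lemma 2(i) along the bait gives $\bar V_{n-1}(b_{q,1})\ge n-1$, and the clock entries are optimistic.

*Step 2: true values.* The excess of $V^*_{n_{i,q}}(u_i)$ is $0$ for all $i$. For $i=0$ it is the level of the only action. For $i\ge1$, corridors have true excess $0$ by induction, and decoys have true excess at most $0$ by (a). At $\sigma_q$, enter therefore has true excess $0$, while the exit has true excess $\mu_q$. This proves the first claim.

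*Step 3: the table during a phase.* Suppose pass has been chosen. We prove by induction on $q$ that no decoy of a phase $q'\ge q$ is chosen before phase $q$. This holds for the first phase, because test episodes visit only $\tau$ and the clock.

Assume it holds for $q$. When phase $q$ begins, $\bar V_{n_{i,q}}(u_i)$ has excess at least $\lambda_{i,q}$ for every $0\le i\le M$. If $\lambda_{i,q}\le0$, which includes the case $i=0$, this follows from optimism and Step 2. Otherwise it follows from (c) and Lemma 2(i).

Fix $1\le i\le M+1$, and apply Lemma 2(i) along the second half of each corridor in layer $i$. At the start of the phase, the entry of each gate of this layer at index $n_{i-1,q}+h$ has excess at least $\lambda_{i-1,q}$.

A state outside a corridor is at distance at least $h$ both to and from its gate. The gate's entries therefore stay fixed until that corridor is entered. Each episode enters at most one corridor per layer, and the phase has $w$ episodes. So, at any moment of an episode before it enters layer $i$, some corridor of that layer has not been entered in this phase. Applying Lemma 2(i) along the first half of that corridor, we obtain

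$$\text{at every such moment, some action at }(u_i,n_{i,q})\text{ has table excess at least }\lambda_{i-1,q}.\tag{3}$$

*Step 4: greedy choices.* Suppose the planner stands at $u_i$ in phase $q$, and let $q'>q$. By (b) and Lemma 6, decoy $(i,q')$ has table excess at most

$$\lambda_{i,q'}-|\theta_q-\theta_{q'}|+\tfrac14\le\lambda_{i-1,q}-\tfrac34.$$

Both this bound and (3) hold for every table that the greedy rule allows. The decoy is therefore not chosen, which completes the induction.

Finally, consider the choice at $\sigma_q$. By (3) with $i=M+1$, and Lemma 2(i) along the delay path, enter has table excess at least $\lambda_{M,q}$. By (b), the exit has table excess at most $\mu_q+1/4$. Since $q\le2hM^2=LM/2$,

$$\lambda_{M,q}-\mu_q=\frac{LM^2}{2q}-\frac qL\ge\frac M2>\frac14.$$

Hence the planner chooses enter. ∎

## Appendix C: Deterministic MDPs

**Proof of Proposition 11.** Take an absorbing state $o$ with reward $1/2$, and $\lfloor(S-1)/2\rfloor$ pairs $(\sigma_i,x_i)$, where $x_i$ is absorbing with reward $0$. From $\sigma_i$, one action leads to $o$ with reward $1/2$, and the other leads to $x_i$ with reward $0$. Start $2H/h$ consecutive episodes at each $\sigma_i$.

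At an absorbing state, $h$-RTDP replaces each stored entry by $h$ steps of reward plus the old value of the next stored entry. By induction, after $j$ moves to $x_i$, the lookahead value of that move is $(H-(j+1)h)_+$. Similarly, after $j$ moves to $o$, the lookahead value of moving to $o$ is $H/2+\frac12(H-(j+1)h)_+$.

While fewer than $H/(2h)-1$ moves to $x_i$ have been made, the first value exceeds $H/2$. During that time $o$ can be chosen at most $H/h$ times. So among the $2H/h$ episodes, at least $H/(2h)-1\ge H/(4h)$ move to $x_i$. Each of them has regret $H/2$. ∎

**Proof of Proposition 12.** Give each step the cost $1-r\ge0$. Let $W_n=n-\bar V_n$ and $W_n^*=n-V_n^*$, so that $W^*_n(x)$ is the least cost of an $n$-step path from $x$. We claim that between sweeps there is a function $\omega$, with values in $[0,\infty]$, such that

$$W_n(x)=\min\{W_n^*(x),\omega(x)\}\quad\text{for all }n\text{ and }x.$$

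Initially $\omega=0$. After a sweep of a set $B$, and for $x\in B$, the value $W_n(x)$ is a minimum over two kinds of paths from $x$:

- an $n$-step path inside $B$ contributes its cost;
- a path that first leaves $B$ at step $j\le n$, at a state $y$, contributes its cost plus $\min\{W^*_{n-j}(y),\omega(y)\}$.

The terms not involving $\omega$ have minimum $W^*_n(x)$. A path that first leaves $B$ after more than $n$ steps costs at least $W_n^*(x)$. We may therefore define the new $\omega(x)$ as the infimum of the cost plus $\omega(y)$ over all paths stopped at their first state $y\notin B$. This proves the claim.

Since $W_n^*\le W_H^*$, it follows that $W_n=\min\{W_n^*,W_H\}$. A sweep thus lowers $\bar V_n(x)$ by no more than it lowers $\bar V_H(x)$. In the notation of the proof of Lemma 4, $D_j\le(U^j_H-U^{j+1}_H)(z_{j+1})$. Averaging over $J_j$ as in Step 3 of that proof,

$$\mathbb E[D_j\mid\mathcal G_j]\le\frac1m\sum_x\big(U_H^j(x)-U_H^{j+1}(x)\big).$$

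The sum $\sum_x\bar V_H(x)$ starts at $SH$, never increases, and stays non-negative. Summing over rounds and episodes, and using $\Delta_k\le G$, gives $\mathbb E[\mathrm{Regret}(K)]\le SH/m$. ∎
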